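\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

\title{A Jamming Transition in an Acceleration/Braking Exclusion Process with Infinitely Many Speed Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a totally asymmetric exclusion process on a ring in which blocked cars brake through speed levels $\mu_0\ge\mu_1\ge\cdots$ with a positive limit $\mu_\infty$. Free cars may accelerate to the top speed, and a hop brings the level back to a bounded range. The family contains the two-speed process of Furtlehner, Lasgouttes and Samsonov. When $\mu_k-\mu_\infty\sim bk^{-\sigma}$ with $b>0$ and $0<\sigma<1$, we prove a phase transition in the steady state. At low density there is no macroscopic jam. At sufficiently high density one jam holds all the cars except at most a constant times the number of empty sites, and the limiting fundamental diagram is an explicit straight line. When $\sum_k(\mu_k-\mu_\infty)<\infty$, in particular for $\sigma>1$ or for finitely many speeds, there is no macroscopic jam at any density below one. The proofs use no formula for the invariant measure. They rest on a multiscale estimate for tandem queues whose service times depend on idle times.
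\end{abstract}

\section{Introduction}

The fundamental diagram (FD) of road traffic gives the mean flux as a function of the density. Its congested branch is roughly straight, a feature attributed to wide jams coexisting with moving traffic~\cite{Kerner,CSS}. The usual microscopic explanation is that a car which has been standing is slow to start. Whether this produces a phase transition in a stochastic model, or only a crossover in finite systems, is hard to decide by simulation. Levine, Ziv, Gray and Mukamel~\cite{LZGM} argued for a crossover in a broad class of non-deterministic cellular automata.

Furtlehner, Lasgouttes and Samsonov~\cite{FLS} isolated the slow-to-start mechanism in a two-speed exclusion process with two-site rules, the ABTASEP. From simulations and an approximate queueing description, they concluded that its condensation is a finite size effect. They also suggested that the picture might change with more speed levels. The invariant measure is not known, and neither is a monotone coupling, since a car which gets further ahead may be blocked earlier and brake.

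We establish both points in a multi-level version of their model, in which the speeds stay bounded away from zero and a hop brings the level back to a bounded range. If the speed after $k$ braking steps approaches its limit like $k^{-\sigma}$ with $0<\sigma<1$, the steady state has a macroscopic jam at sufficiently high density and none at low density. If the approach is summable, there is no macroscopic jam at any density below one. The threshold exponent is thus $\sigma=1$. We treat neither the value $\sigma=1$ nor, for $\sigma<1$, an intermediate range of densities. To our knowledge, this is the first proof of such a transition for a single-lane slow-to-start process with identical cars, random moves and no explicit invariant measure.

Section~\ref{sec:model} defines the model, recalls related work, states the results and rewrites the dynamics as a recursion for tandem queues. Section~\ref{sec:platoon} contains the main estimate, which shows that clients of these queues travel in platoons. It is applied to the ring in Section~\ref{sec:cond}, where condensation is proved. Section~\ref{sec:fluid} treats the regimes without a macroscopic jam.

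\section{Multi-speed exclusion processes with gradual braking}\label{sec:model}

\subsection{Model definition}

A ring carries $N\ge2$ cars and $L\ge2$ empty sites, called holes. Each car has a level $k\in\{0,1,2,\dots\}$. Write $A_k$ for a car of level $k$, $O$ for a hole and $\bar O$ for any car. The transitions are
\begin{align*}
A_kO&\xrightarrow{\ \mu_k\ }OA_{\min(k,k_0)}&&\text{a free car hops,}\\
A_kO&\xrightarrow{\ \gamma\ }A_0O&&\text{a free car accelerates,}\\
A_k\bar O&\xrightarrow{\ \delta\ }A_{k+1}\bar O&&\text{a blocked car brakes.}
\end{align*}
We always assume that $\gamma,\delta>0$, that $k_0\ge0$ is a finite integer, and that
\[
\mu_0\ge\mu_1\ge\cdots,\qquad \mu_\infty=\lim_k\mu_k>0 .
\]
Levels above $k_0$ thus describe a car which has been standing since its last hop.

From any configuration, a prescribed configuration with all levels $0$ is reached at time one with a probability bounded below. Hence there is a unique invariant law $\pi_N$. A \emph{jam} is a maximal block of consecutive cars, and $M$ is the size of the largest jam. The \emph{flux} $\phi_N$ is the mean number of hops per site and per unit of time under $\pi_N$. We let $N,L\to\infty$ with
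\[
\frac{N}{N+L}\to\rho\in(0,1).
\]

\subsection{Known special cases and related models}

Constant speeds give the TASEP. If $k_0=1$, $\mu_0=\mu_a$ and $\mu_k=\mu_b$ for $k\ge1$, merging the levels $k\ge1$ gives exactly the ABTASEP of~\cite{FLS}. That paper also identifies the effective rate at which cars leave a long jam. In our notation it is
\[
\bar\mu=\mu_0\,\frac{\mu_\infty+\gamma}{\mu_0+\gamma}.
\]

The exponent $1$ is predicted by a known heuristic. One treats jams as the sites of a zero range process, as O'Loan, Evans and Cates did for the closely related bus route model~\cite{OEC}. The departure rate from a jam of size $n$ then exceeds $\bar\mu$ by a term of order $n^{-\sigma}$, and such a zero range process condenses for $\sigma<1$ and not for $\sigma>1$~\cite{EH}. Kafri et al.~\cite{Kafri} proposed this comparison as a general criterion. It neglects the correlations between jams, and we shall not use it.

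Condensation was obtained from a product form for a three-site multi-speed rule in~\cite{FL}, and for cars with quenched random speeds in~\cite{KF}. Rigorous results on slow-to-start cars which move deterministically between stops are in~\cite{CFP,FR}. Memory effects on condensation were studied in~\cite{HMS,CB}. In~\cite{CB}, waiting times of infinite variance lead to a condensate with vanishing flux. Here the waiting time of a free car has an exponential tail, and the flux stays positive.

\subsection{Main results}

\begin{theo}\label{th:cond}
Assume that
\begin{equation}\label{eq:power}
\mu_k-\mu_\infty\sim b\,k^{-\sigma}\quad(k\to\infty),\qquad b>0,\quad 0<\sigma<1 .
\end{equation}
There is a constant $C_0$, depending only on $(\mu_k),\gamma,\delta,k_0$, with the following property. If $\rho/(1-\rho)>C_0$, then for some $c>0$ and all large $N$,
\[
\pi_N\bigl(M\ge N-C_0L\bigr)\ge1-\exp(-cN^{1-\sigma}),
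\]
and $\phi_N\to\bar\mu(1-\rho)$.
\end{theo}

\begin{theo}\label{th:fluid}
Assume that $\rho<\bar\mu/(\bar\mu+\mu_0)$, or that $\sum_k(\mu_k-\mu_\infty)<\infty$. Then for every $\lambda>0$ there is $c>0$ such that
\[
\pi_N(M\ge\lambda N)\le e^{-cN}
\]
for all large $N$, and $\limsup\phi_N<\bar\mu(1-\rho)$.
\end{theo}

Under~\eqref{eq:power}, the FD therefore lies on the line $\bar\mu(1-\rho)$ near $\rho=1$ and strictly below it near $\rho=0$. No limiting FD can be analytic on $(0,1)$.

\subsection{Relation to tandem queues}\label{sec:queues}

We use the mapping of~\cite{FLS} in which cars are queues and holes are clients. Unroll the ring periodically. Number the cars so that car $j$ follows car $j-1$, and the holes so that each car meets hole $i-1$ before hole $i$. Let $n_i(t)$ be the nearest car ahead of hole $i$ at time $t$, and put $n_i=n_i(0)$. Then $n_{i-1}(t)-n_i(t)$ is the size of the jam behind hole $i$, and $n_{i+L}(t)=n_i(t)-N$. In particular, the numbers of jumps made by two holes differ by at most $N$.

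A \emph{cell} is a pair $v=(j,i)\in\Z^2$, with column $j$ and row $i$. Cells are ordered coordinatewise, and $e_1,e_2$ are the unit vectors. For $u\le v$ we write $v-u=(\Delta j,\Delta i)$. A cell $(j,i)$ is
\begin{itemize}
\item \emph{active} if $j>n_i$;
\item \emph{regular} if $j>n_{i-1}$;
\item a \emph{starting cell} if $n_i\le j\le n_{i-1}$.
\end{itemize}
For an active cell, $T(j,i)$ is the time at which car $j$ hops into hole $i$. The cell is regular when this is not the first hop of the car. Set $T=0$ on inactive cells. Then $T$ is nondecreasing and
\begin{equation}\label{eq:period}
T(j+N,i-L)=T(j,i).
\end{equation}

Attach to each cell a \emph{noise} consisting of three independent objects: exponential variables $E_v$ and $F_v$ of rates $1$ and $\gamma$, and a Poisson process $B_v$ of rate $\delta$. The noises have the period $(N,-L)$ and are otherwise independent. They are thus independent within $L$ consecutive rows, and along any increasing path. For $0\le k\le\infty$, let $s_v(k)$ be the solution $s$ of
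\[
\mu_k\min(s,F_v)+\mu_0(s-F_v)^+=E_v .
\]
This is the time that a free car of initial level $k$ takes to hop. It is nondecreasing in $k$, and
\[
\frac{E_v}{\mu_0}\le s_v(k)\le\frac{E_v}{\mu_\infty},\qquad
\E s_v(k)=\frac{\mu_0+\gamma}{\mu_0(\mu_k+\gamma)} .
\]
The process can be constructed from the following recursion on active cells:
\begin{equation}\label{eq:rec}
\begin{split}
T(v)&=\max\{T(v-e_1),T(v-e_2)\}+s_v\bigl(k_v+B_v(I_v)\bigr),\\
I_v&=\bigl(T(v-e_1)-T(v-e_2)\bigr)^+ .
\end{split}
\end{equation}
The \emph{idle time} $I_v$, also written $I(v)$, is the time that the car spends blocked before this hop. The integer $k_v$ is its level just after the previous hop, or its initial level. So $k_v\le k_0$ on regular cells. Given the initial configuration, $T(v)$ depends only on the noises of the cells $u\le v$.

From now on the unit of time is such that $\bar\mu=1$, that is, $\E s_v(\infty)=1$. Put
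\[
x(j,i)=T(j,i)-j ,
\]
and for $0\le g\le\infty$, with $B_v(\infty)=\infty$,
\begin{align*}
w_v^-(g)&=s_v(B_v(g))-1,&\varepsilon(g)&=-\E w_v^-(g),\\
w_v^+(g)&=s_v(k_0+B_v(g))-1,&\theta(g)&=-\E w_v^+(g).
\end{align*}
The functions $0\le\theta\le\varepsilon\le1$ decrease to $0$. On active cells, \eqref{eq:rec} gives
\begin{align}
x(v)-x(v-e_1)&\ge w_v^-(g)&&\text{if }I_v\ge g,\label{eq:low}\\
x(v)-x(v-e_1)&\le w_v^+(g)&&\text{if }0<I_v\le g\text{ and }k_v\le k_0,\label{eq:up}\\
x(v)-x(v-e_2)&\le s_v(\infty)&&\text{if }I_v=0.\label{eq:push}
\end{align}
On starting cells,
\begin{equation}\label{eq:start}
x(j,i)\le-n_i+\sum_{n_i<j'\le j}w^+_{(j',i)}(\infty).
\end{equation}

The quantity $1-\E s_v(k)$ is $\mu_k-\mu_\infty$ times a factor with a positive limit. Hence $\int_0^\infty\varepsilon<\infty$ when $\sum_k(\mu_k-\mu_\infty)<\infty$. Under~\eqref{eq:power}, there is $\beta>0$ such that
\begin{equation}\label{eq:asym}
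\theta(g)\sim\varepsilon(g)\sim\beta g^{-\sigma}\qquad(g\to\infty).
\end{equation}
Finally, each centred variable $X=w_v^\pm(g)-\E w_v^\pm(g)$ satisfies
\begin{equation}\label{eq:mgf}
\E e^{tX}\le e^{Ct^2}\quad\text{for small }|t|,\text{ uniformly in }g.
\end{equation}
So a sum of at most $\ell$ independent such variables exceeds $y\le\ell$ in absolute value with probability at most $2e^{-cy^2/\ell}$. We use this Chernoff bound freely. The letters $c,C$ denote positive constants which never depend on $N$ or on the initial configuration.

\section{Platoons in tandem queues with idle-dependent service}\label{sec:platoon}

\subsection{The platoon estimate}

In this section we assume~\eqref{eq:power}, and the noises are independent over all of $\Z^2$. With independent identically distributed service times, \eqref{eq:rec} would be the last passage recursion, and the $i$-th client would lag behind the first by a time of order $\sqrt{ij}$ after $j\gg i$ queues~\cite{GW}. Here a client who follows closely is served faster. We show that the lag is then at most a constant per client, up to a single fluctuation term.

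A \emph{domain} with \emph{apex} $v$ is a finite set $\Lambda$ of cells with largest element $v$, such that $u\in\Lambda$ and $u\le z\le v$ imply $z\in\Lambda$. Its \emph{size} is the larger of its numbers of rows and columns. Its boundary $\partial\Lambda$ consists of the cells $u\notin\Lambda$ such that $u+e_1$ or $u+e_2$ is in $\Lambda$.

A \emph{solution} on $\Lambda$ is a real function $T$ on $\Lambda\cup\partial\Lambda$ which satisfies~\eqref{eq:rec} on $\Lambda$ for some integers $k_u\in[0,k_0]$. The boundary values are arbitrary. A \emph{$g$-exit} is a cell of $\partial\Lambda$, or a cell of $\Lambda$ with idle time larger than $g$. The existence of a solution violating one of the inequalities below is a projection of a Borel event, so it is measurable for the completed probability.

Fix $\kappa>0$ so small that
\[
a=\tfrac12+\kappa<\tfrac34,\qquad \bar a=a(1+\kappa)<\frac1{1+\sigma}.
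\]
This is possible precisely because $\sigma<1$.

\begin{prop}\label{prop:platoon}
There are constants $h\ge1$, $c$ and $C$, depending only on the parameters of the model, such that the following holds for all large $\ell$. Fix a square of size at most $\ell$, a threshold $g\in[\ell^{\bar a},\infty]$ and $y\in[2\ell^a,\ell^{1-\sigma/4}]$. With probability at least $1-Ce^{-cy^2/\ell}$, every solution on every domain contained in the square has a $g$-exit $u$ such that
\begin{equation}\label{eq:platoon}
x(v)-x(u)\le h\Delta i-\theta(g)\Delta j+y ,
\end{equation}
where $v$ is the apex.
\end{prop}

The proof is an induction on scales. Its deterministic step is given next. The probabilistic part follows the usual pattern of renormalization arguments and is in Appendix~\ref{sec:app}.

\subsection{From one scale to the next}

Fix the noise and a solution on some domain. A \emph{cost} is a function $D(u,v)\ge0$ of pairs $u\le v$ such that $D(u,z)+D(z,v)\le D(u,v)$ whenever $u\le z\le v$. It will account for atypical noise. We say that $\mathcal H(\ell,g,h,y,D)$ holds if every subdomain of size at most $\ell$, with apex $v$, has a $g$-exit $u$ such that
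\[
x(v)-x(u)\le h\Delta i-\theta(g)\Delta j+y+D(u,v).
\]
Given $\ell$, put
\begin{equation}\label{eq:scales}
\ell'=\ell^{1+\kappa},\quad Y=2\ell^a,\quad g=\ell^{\bar a}=\ell'^{\,a},\quad r=\ell^{\kappa/10},\quad g_0=g/r^2 .
\end{equation}

\begin{lem}\label{lem:step}
Let $\ell$ be large, $h\ge1$ and $g'\in[\ell'^{\,\bar a},\infty]$. Assume $\mathcal H(\ell,g,h,Y,D)$ and $\mathcal H(\ell,\infty,h,Y,D)$. Assume also that each row segment $(u,v]$ of the domain with at most $\ell'$ cells satisfies
\begin{align}
\sum_{z\in(u,v]}\bigl(w_z^+(g')+\theta(g')\bigr)&\le Y+D(u,v),\label{eq:rowup}\\
-\sum_{z\in(u,v]}\bigl(w_z^-(g_0)+\varepsilon(g_0)\bigr)&\le Y+D(u,v).\label{eq:rowlow}
\end{align}
Then $\mathcal H(\ell',g',h(1+1/r),\ell'^{\,a},2D)$ holds. How large $\ell$ must be does not depend on $h$, $g'$ or $D$.
\end{lem}

Each passage through a stretch of long idle times produces an error of order $Y$. We show that two such passages can occur close together only if a row below them has risen sharply. Such a rise involves many rows, and the small increase of $h$ then pays for the error.

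\begin{proof}
Write $\theta=\theta(g)$ and $\theta'=\theta(g')$. By~\eqref{eq:asym} and the choice of $\kappa$, for large $\ell$ we have
\begin{equation}\label{eq:sizes}
r^5Y\le g\le\lfloor\ell\rfloor,\qquad12Y\le\theta\lfloor\ell\rfloor,\qquad\theta'\le\theta/4,\qquad\varepsilon(g_0)\le2r^2\theta .
\end{equation}
In particular $g_0\ge r^3Y$.

Let $\Lambda$ be a subdomain of size at most $\ell'$ with apex $v$. Call its $g'$-exits \emph{final}, and put
\[
Z(j,i)=x(j,i)-h(1+1/r)\,i+\theta'j .
\]
We say that $z$ \emph{leads to $u$ with loss $\lambda$} if $u\le z$ and $Z(z)\le Z(u)+\lambda+2D(u,z)$. Losses add along chains. We must show that $v$ leads to a final cell with loss $g$.

\medskip\noindent\emph{Step 1: reaching a $g$-exit.}
For each $z\in\Lambda\cup\partial\Lambda$ there is a $g$-exit $u\le z$ of $\Lambda$ such that
\begin{equation}\label{eq:desc}
x(z)-x(u)\le h\Bigl(1+\frac1{2r}\Bigr)\Delta i-\frac\theta2\Delta j+Y+D(u,z).
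\end{equation}
If $z$ is a $g$-exit, take $u=z$. Otherwise apply $\mathcal H(\ell,g,h,Y,D)$ to the intersection of $\Lambda$ with the square of size $\lfloor\ell\rfloor$ and apex $z$. If the resulting cell is not a $g$-exit of $\Lambda$, it lies $\lfloor\ell\rfloor$ rows or columns away from $z$. In that case $Y\le h\Delta i/(2r)+\theta\Delta j/2$ by~\eqref{eq:sizes}, and we repeat from this cell. Only the last error $Y$ remains, which proves~\eqref{eq:desc}. In terms of $Z$,
\begin{equation}\label{eq:descZ}
Z(z)-Z(u)\le Y+D(u,z)-\frac{h\Delta i}{2r}-\frac{\theta\Delta j}{4}.
\end{equation}

\medskip\noindent\emph{Step 2: reaching an opening.}
Call $z\in\Lambda$ an \emph{opening} if $z+e_1\in\Lambda$ has idle time larger than $g$, and if the row of $z$ contains a cell $z_0\le z$ of $\Lambda$ such that $I(z_0)=0$ and $I\le g$ on $[z_0,z]$.

Let $u$ be a $g$-exit which is not final. Move left from $u$ to the first cell $z_0$ which is final or has idle time $0$. If $z_0$ is final, put $z=z_0$. Otherwise let $z+e_1$ be the first cell to the right of $z_0$ with $I>g$, so that $z$ is an opening. In both cases $0<I\le g'$ on $(z,u]$. By~\eqref{eq:up} and~\eqref{eq:rowup}, $u$ leads to $z$ with loss $Y$.

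With Step 1, every cell of $\Lambda\cup\partial\Lambda$ thus leads to a final cell or to an opening with loss $2Y$. It remains to prove:
\begin{quote}
$(*)$ An opening $z$ leads to a final cell with loss $3g_0$, or to a strictly smaller cell of $\Lambda\cup\partial\Lambda$ with loss $-2Y$.
\end{quote}
Indeed, alternating these two statements leads from $v$ to a final cell with total loss $2Y+3g_0\le g$.

\medskip\noindent\emph{Step 3: two long idle times close together.}
Let $z=(j_2,i_2)$ be an opening, and let $u=(j_1,i_1)$ be given by Step~1. Note that $u\ne z$. By~\eqref{eq:descZ}, $(*)$ holds if $u$ is final, and also if $h\Delta i/(2r)+\theta\Delta j/4+D(u,z)\ge3Y$. We may therefore assume that $u\in\Lambda$, that $I_u>g$, and that
\[
h(i_2-i_1)\le6rY,\qquad\theta(j_2-j_1)\le12Y,\qquad D(u,z)\le3Y .
\]
Then $j_2-j_1\le\ell$ and $\theta'(j_2-j_1)\le3Y$, and \eqref{eq:desc} gives
\begin{equation}\label{eq:close}
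x(z)\le x(u)+7rY .
\end{equation}
If $j_1\le j\le j_2$ and $I>g_0$ on $(j_1,j]\times\{i_1\}$, then \eqref{eq:low} and~\eqref{eq:rowlow} give
\begin{equation}\label{eq:nofall}
x(j,i_1)\ge x(u)-\varepsilon(g_0)(j_2-j_1)-4Y\ge x(u)-28r^2Y .
\end{equation}

We claim that some cell of $(j_1,j_2]\times\{i_1\}$ has $I\le g_0$. If $i_1=i_2$, the cell $z_0$ is such a cell. If $i_1<i_2$, then, since $T$ increases on $\Lambda$ and $I(z+e_1)>g$,
\[
T(j_2,i_1)\le T(j_2+1,i_2-1)<T(z)-g .
\]
Thus $x(j_2,i_1)<x(u)+7rY-g$. This is incompatible with~\eqref{eq:nofall} at $j=j_2$, and the claim follows.

Let $(j^*,i_1)$ be the first such cell, and let $p=(j^*,i_1-1)$. The definition of the idle time gives $x(p)\ge x(j^*-1,i_1)-1-g_0$. Using~\eqref{eq:nofall}, \eqref{eq:close} and $g_0\ge r^3Y$, we obtain
\begin{equation}\label{eq:p}
x(p)\ge x(u)-2g_0,\qquad Z(z)-Z(p)\le2g_0 .
\end{equation}
If $p\in\partial\Lambda$, then $(*)$ holds.

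\medskip\noindent\emph{Step 4: the rise of the row below.}
Suppose that $p\in\Lambda$. Consider the cells of $\Lambda$ which are at most $p$, lie in columns larger than $j_1$, and are fewer than $\lfloor\ell\rfloor$ rows below $p$. They form a domain of size at most $\ell$. By $\mathcal H(\ell,\infty,h,Y,D)$ it has a boundary cell $q$ with
\[
x(p)-x(q)\le h\Delta i+Y+D(q,p),
\]
where $\Delta i$ now refers to $p-q$. With~\eqref{eq:p} this gives
\begin{equation}\label{eq:q}
Z(z)-Z(q)\le2g_0+4Y+D(q,p)-h\Delta i/r .
\end{equation}
There are three cases.
\begin{itemize}
\item If $q\notin\Lambda$, then $q$ is final and $(*)$ holds.
\item If $q\in\Lambda$ is $\lfloor\ell\rfloor$ rows below $p$, then $h\Delta i\ge g$.
\item Otherwise $q\in\Lambda$ lies in column $j_1$, below $u$. Then $x(q)\le x(u-e_2)<x(u)-g$, because $I_u>g$. Hence $h\Delta i+D(q,p)\ge g-2g_0-Y\ge g/2$.
\end{itemize}
In the last two cases $h\Delta i/r+D(q,p)\ge g/(2r)=rg_0/2$. So \eqref{eq:q} yields $Z(z)-Z(q)\le-2Y+2D(q,z)$, which proves $(*)$.
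\end{proof}

\section{Condensation on the ring}\label{sec:cond}

We return to the ring and assume~\eqref{eq:power}. Put $h_1=h+1$, and assume that $\rho/(1-\rho)>100h_1$. All statements are for large $N$, uniformly in the initial configuration. Proposition~\ref{prop:platoon} applies to domains of regular cells lying in $L$ consecutive rows, since the noise outside these rows can be replaced by an independent one.

The proof compares two probabilities, both of the form $\exp(-\mathrm{const}\cdot N^{1-\sigma})$: that of losing a dominant jam, and that of creating one. The second constant tends to zero as $\rho\to1$, while the first does not.

\subsection{Idle times and jams}

\begin{lem}\label{lem:S}
There is an event $\mathcal S$, of probability at least $1-\exp(-cN^{1-\sigma/2})$, on which:
\begin{itemize}
\item[(i)] $T(j+d,i)\le T(j,i)+d+h_1L$ for all $i$, $n_i\le j\le n_i+N^3$ and $0\le d\le N$;
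\item[(ii)] if $n_i<j\le n_i+N^2/2$, then $M(t)\ge I(j,i)-h_1L$ at some time $t\le N^2$;
\item[(iii)] if $n_0=0$ and $n_{-1}\ge2h_1L$, then $x(j',0)-x(j,0)\ge-L$ for $0\le j\le j'\le N$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By the strong Markov property, periodicity and a union bound, it suffices to treat one row $i$ and $j=n_i$. Put $y=N^{1-\sigma/4}$. With the required probability, all sums in~\eqref{eq:start} are at most $y$. This settles the case where $v=(n_i+d,i)$ is a starting cell.

Otherwise the regular cells $u\le v$ form a domain in $(n_i,n_i+N]\times(i-L,i]$. Its boundary consists of starting cells, on which $x\le-n_i+y$. Proposition~\ref{prop:platoon} with $\ell=N$ and $g=\infty$ gives $x(v)\le-n_i+hL+2y\le-n_i+h_1L$.

(ii) We may assume that $I(j,i)>h_1L$. By (i), $t=T(j-1,i)\le N^2$, and we have $n_i(t)=j-1$. Hole $i-1$ had passed car $j$ by time $t-I(j,i)$. So (i) gives $n_{i-1}(t)\ge j+d$ for every integer $0\le d\le\min(N,I(j,i)-h_1L)$. Since a jam has at most $N$ cars, the claim follows.

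(iii) Put $j_1=\lceil N^{1-\sigma/2}\rceil$ and $g_1=j_1/(2\mu_0)$. With the required probability, $T(j_1,0)\ge\sum_{j=1}^{j_1}s_{(j,0)}(0)\ge g_1$. Since $\varepsilon(g_1)\to0$, we may also assume that every sum of the $w^-_{(j,0)}(g_1)$ over a subinterval of $[1,N]$ is at least $-L/2$. The function $x(\cdot,0)$ loses at most $j_1\le L/2$ in the first $j_1$ columns. By~\eqref{eq:low}, it thus suffices to show that $I(j,0)\ge g_1$ for $j_1<j\le N$.

We use induction on $j$. If $j\le n_{-1}$, then $I(j,0)=T(j-1,0)\ge g_1$. Otherwise the induction hypothesis and (i) give
\[
I(j,0)\ge(j-1-L)-(j-n_{-1}+h_1L)\ge hL-1\ge g_1 .\qedhere
\]
\end{proof}

\subsection{Following one jam}

Suppose that a jam of $n$ cars initially stands behind hole $0$, so that $n_0=0$, $n_{-1}=n$ and $n_{L-1}=n-N$. Let $\tau$ be an integer of order $N^{1+\sigma}$. Let $y$, $g_-$, $g_+$ be of order $N$, and let $\psi$ be a number, such that
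\begin{equation}\label{eq:param}
h_1L\le y\le\frac n{50},\qquad0<g_-\le n-8y,\qquad0\le\psi\le\theta(g_+).
\end{equation}
Note that $1+\psi N\le y$ for large $N$. Let $\Lambda_t$ be the set of regular cells in rows $1,\dots,L-1$ and columns at most $t$. We consider two events.
\begin{itemize}
\item[$\mathcal F$:] For $1\le t\le\tau$, every solution on $\Lambda_t$ has a $g_+$-exit satisfying~\eqref{eq:platoon} with $g=g_+$. Moreover, the sums in~\eqref{eq:start} are at most $y$ in rows $1,\dots,L-1$.
\item[$\mathcal G$:] $\sum_{s<j\le t}w^-_{(j,0)}(g_-)\ge-\psi(t-s)-y$ for $N\le s\le t\le N+\tau$.
\end{itemize}
The event $\mathcal F$ does not depend on the noise of row $0$. Since $\bar a<1/(1+\sigma)<1-\sigma/4$, Proposition~\ref{prop:platoon} applies with $\ell=\tau+N$, and
\begin{equation}\label{eq:F}
\P(\mathcal F^c)\le Ce^{-cy^2/\tau},
\end{equation}
where $c$ and $C$ do not depend on $\rho$. Put
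\[
W(t)=T(t,L-1)-T(t,0),\qquad\omega=\theta(g_+)-\psi\ge0 .
\]

\begin{lem}\label{lem:track}
Assume $\mathcal S\cap\mathcal F\cap\mathcal G$. Let $1\le t\le\tau$, and suppose that $I\le g_+$ on $\Lambda_t$. Then
\begin{align}
W(t)&\le(N-n-\omega t)^++5y,\label{eq:W}\\
I(t+N,0)&\ge\min(N,n+\omega t)-8y,\label{eq:I}\\
x(j',0)-x(j,0)&\ge-\psi(j'-j)-2y\qquad(0\le j\le j'\le t+N).\label{eq:lead}
\end{align}
\end{lem}

\begin{proof}
For $t=0$, \eqref{eq:lead} follows from Lemma~\ref{lem:S}(iii). Suppose that the assertions hold before $t$. The exit of $\Lambda_t$ given by $\mathcal F$ is a boundary cell.

If it is a cell $(j,0)$ with $1\le j\le t$, then
\[
x(t,L-1)\le x(j,0)-\theta(g_+)(t-j)+2y\le x(t,0)+4y .
\]
Otherwise it is a starting cell, in a column at most $0$, where $x\le N-n+y$. Then $x(t,L-1)\le N-n-\theta(g_+)t+3y$, while $x(t,0)\ge-\psi t-2y$. This proves~\eqref{eq:W}.

By~\eqref{eq:period} we have $T(t+N,-1)=T(t,L-1)$. Therefore
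\[
I(t+N,0)\ge T(t+N-1,0)-T(t,0)-W(t)\ge N-3y-W(t),
\]
which proves~\eqref{eq:I}. So $I(j,0)\ge g_-$ for $N<j\le t+N$. Now \eqref{eq:lead} follows from~\eqref{eq:low}, $\mathcal G$ and Lemma~\ref{lem:S}(iii).
\end{proof}

\subsection{Stability of a dominant jam}

\begin{prop}\label{prop:stable}
There are $K,c_1>0$, not depending on $\rho$, such that the following holds with $t_*=KN^{1+\sigma}$. Suppose that $M(0)\ge0.9N$ and $h_1L\le y\le N/100$. With probability at least $1-\exp(-c_1y^2/N^{1+\sigma})$, at every time $t\in[2t_*,3t_*]$ we have $M(t)\ge N-9y$, and every hole has made $t+O(N)$ jumps.
\end{prop}

\begin{proof}
Take $n=M(0)$, $g_-=N/2$, $g_+=N/5$ and $\psi=\varepsilon(g_-)$. By~\eqref{eq:asym}, $\omega\sim\beta(5^\sigma-2^\sigma)N^{-\sigma}$. Choose $K$ such that $\omega t_*\ge N$, and let $\tau=\lceil4t_*\rceil$. By~\eqref{eq:F} and the Chernoff bound, with the stated probability $\mathcal S\cap\mathcal F\cap\mathcal G$ holds and $\sum_{N<j'\le j}w^+_{(j',0)}(\infty)\le y$ for all $j\le\tau$.

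On $\Lambda_1$ we have $I\le T(0,L-1)\le N-n+y\le g_+$, by Lemma~\ref{lem:S}(i). If $I\le g_+$ on $\Lambda_j$, the idle times in column $j+1$ of these rows are at most $W(j)\le N-n+5y\le g_+$. Hence Lemma~\ref{lem:track} applies up to $\tau$, and $W(j)\le5y$ for $t_*\le j\le\tau$.

The idle times of row $0$ are positive in columns $N<j\le\tau$. By~\eqref{eq:up} and Lemma~\ref{lem:S}(i), $x(j,0)\le2y$ for $0\le j\le\tau$. Together with~\eqref{eq:lead}, this gives $T(j,0)=j+O(N)$. So $n_0(t)=t+O(N)$ for $t\in[2t_*,3t_*]$, which proves the assertion on jumps.

For such a $t$, put $j=n_0(t)-\lceil8y\rceil\in[t_*,\tau]$. Using~\eqref{eq:lead} again,
\[
T(j+N,-1)=T(j,L-1)\le T(j,0)+5y\le T(n_0(t),0)\le t .
\]
Thus $n_{-1}(t)-n_0(t)\ge N-9y$.
\end{proof}

\subsection{Formation of a dominant jam}

\begin{prop}\label{prop:nucl}
For each $\zeta>0$, if $\rho$ is close enough to $1$, then from any configuration $M$ reaches $0.9N$ before time $N^3$ with probability at least $\exp(-\zeta N^{1-\sigma})$.
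\end{prop}

\begin{proof}
We slow down one hole by a change of measure. Given finitely many numbers $d_j\ge0$, let $\Q$ be the law of the noise after $E_{(j,0)}$ has been multiplied by $1+\mu_0d_j$. This operation increases each $s_{(j,0)}(k)$ by at least $d_jE_{(j,0)}$. The relative entropy of $\Q$ with respect to $\P$ is at most $\mathcal E=\frac12\mu_0^2\sum_jd_j^2$. The standard entropy inequality gives, for any event $\mathcal A$,
\begin{equation}\label{eq:entropy}
\Q(\mathcal A)\log\frac1{\P(\mathcal A)}\le\mathcal E+\log2 .
\end{equation}
So $\Q(\mathcal A)\ge1/2$ implies $\P(\mathcal A)\ge e^{-2\mathcal E}/4$. We shall have $\mathcal E=O(N^{1-\sigma})$, and then \eqref{eq:entropy} also shows that $\Q(\mathcal S)\to1$.

\medskip\noindent\emph{Step 1: a seed.}
We show that for small $\lambda>0$, a jam of size $\lambda N$ appears by time $N^2$ with probability at least $\exp(-C(\lambda N)^{1-\sigma})$. Neither $C$ nor the admissible range of $\lambda$ depends on $\rho$, and $C$ does not depend on $\lambda$.

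Give the label $0$ to a hole which minimizes the periodic sequence $n_i+iN/L$, and set $n_0=0$. Then $n_{-k}\ge kN/L\ge hk$ for all $k\ge0$. We claim that there is $C_1$, independent of $\rho$, such that with probability at least $0.9$,
\begin{equation}\label{eq:barrier}
x(t,-1)\le C_1t^a+\max\Bigl\{0,\ hL-N+\max_{1\le j\le t-N}x(j,0)\Bigr\}\qquad(t\ge1),
\end{equation}
where an empty maximum is $-\infty$.

For each dyadic $\ell\ge\ell_1$, consider the square $[1,\ell]\times[-\ell,-1]$, restricted to the rows above $-L$. Require there the conclusion of Proposition~\ref{prop:platoon} with $g=\infty$ and $y=2\ell^a$, and require the sums in~\eqref{eq:start} to be at most $\ell^a$. For a large constant $\ell_1$, these requirements hold simultaneously with probability at least $0.9$. They do not involve the noise of row $0$, so the same is true under $\Q$.

Given $t$, take the least such $\ell\ge t$. If $(t,-1)$ is not regular, \eqref{eq:barrier} is immediate. Otherwise the regular cells $u\le(t,-1)$ in rows above $-L$ form a domain in this square, since $n_{-k}\ge k$. A boundary cell is of one of two kinds. It may be a starting cell in a row $-k>-L$, where $x+hk\le\ell^a$. Or it is a cell $(j+N,-L)$ with $1\le j\le t-N$, where $x=x(j,0)-N$. In both cases \eqref{eq:platoon} gives~\eqref{eq:barrier}.

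Now put $\alpha=1/(1+\sigma)>a$ and $\tau=\lceil(2\lambda N)^{1+\sigma}\rceil$. Let $G_1=0$ and $G_j=j^\alpha$ for $j\ge2$. Take $d_j=K_1j^{\alpha-1}$ for $1\le j\le\tau$. Then $\mathcal E\le CK_1^2(\lambda N)^{1-\sigma}$.

Under $\P$, the mean of $w^-_{(j,0)}(G_j)$ is at least $-Cj^{\alpha-1}$. Since $\alpha>1/2$, the centred partial sums up to $t$ are almost surely $o(t^\alpha)$. Also $t^{-\alpha}\sum_{j\le t}j^{\alpha-1}E_{(j,0)}$ is positive and tends almost surely to $1/\alpha$. So we can choose the constant $K_1$ such that, with $\Q$-probability at least $0.9$,
\begin{equation}\label{eq:forced}
\sum_{j\le t}w^-_{(j,0)}(G_j)\ge(C_1+2)(t+1)^\alpha\qquad(1\le t\le\tau).
\end{equation}
If $\lambda$ is small, then with $\Q$-probability tending to one, all sums of these variables over subintervals of $[1,\tau]$ are moreover at least $-N/4$.

On these events, $I(t,0)\ge G_t$ for all $t\le\tau$. This is clear for $t=1$. If it holds up to $t<\tau$, then \eqref{eq:low}, \eqref{eq:barrier} and~\eqref{eq:forced} give
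\begin{align*}
I(t+1,0)&\ge x(t,0)-1-x(t+1,-1)\\
&\ge\min\bigl\{(C_1+2)(t+1)^\alpha,\ \tfrac34N-hL\bigr\}-1-C_1(t+1)^a\ \ge\ G_{t+1},
\end{align*}
provided that $\lambda<1/8$. Hence $I(\tau,0)\ge2\lambda N$. If $h_1L\le\lambda N$, Lemma~\ref{lem:S}(ii) yields a jam of size $\lambda N$. This happens with $\Q$-probability at least $1/2$, and Step 1 follows for $\rho$ close enough to $1$.

\medskip\noindent\emph{Step 2: growth.}
Suppose that $n=M(0)\in[\lambda N,0.9N]$. Let $0<\eta\le\min(\lambda/100,\beta/20)$ and assume $h_1L\le\eta N$. Take
\[
y=\eta N,\quad g_-=n-8y,\quad g_+=n+2y,\quad\tau=\lceil N^{1+\sigma}\rceil,\quad\psi=\theta(g_+)-\frac{10y}\tau .
\]
These values satisfy~\eqref{eq:param}. Put $d_j=\varepsilon(g_-)-\psi$ for $N<j\le N+\tau$. By~\eqref{eq:asym},
\[
0\le d_j\le C_\lambda\eta N^{-\sigma},\qquad\mathcal E\le C_\lambda\eta^2N^{1-\sigma},
\]
where $C_\lambda$ depends on neither $\eta$ nor $\rho$. Kolmogorov's maximal inequality gives $\Q(\mathcal G)\to1$, because $y^2/\tau\to\infty$. Also $\Q(\mathcal F)=\P(\mathcal F)\to1$.

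On $\mathcal S\cap\mathcal F\cap\mathcal G$, either some cell of $\Lambda_\tau$ has $I>g_+$, or \eqref{eq:I} gives $I(\tau+N,0)\ge g_+$. In both cases Lemma~\ref{lem:S}(ii) yields a jam of size $n+\eta N$ by time $N^2$. Under $\P$, this happens with probability at least $\exp(-3C_\lambda\eta^2N^{1-\sigma})$.

\medskip
By the strong Markov property, Step 1 followed by at most $1/\eta$ uses of Step 2 succeeds with probability at least
\[
\exp\bigl(-(C\lambda^{1-\sigma}+3C_\lambda\eta)N^{1-\sigma}\bigr).
\]
Choose $\lambda$ and then $\eta$ so that the bracket is below $\zeta$. Finally take $\rho/(1-\rho)>h_1/\eta$.
\end{proof}

\subsection{The steady state}

\begin{proof}[Proof of Theorem~\ref{th:cond}]
Let $\mathcal J=\{M\ge0.9N\}$ and $c_2=c_1/10^4$. Any time $t\in[4t_*,N^4]$ is a sum of at most $N^4$ terms in $[2t_*,3t_*]$. By Proposition~\ref{prop:stable} with $y=N/100$, a process started in $\mathcal J$ is outside $\mathcal J$ at time $t$ with probability at most $N^4\exp(-c_2N^{1-\sigma})$.

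Take $\rho$ as in Proposition~\ref{prop:nucl} with $\zeta=c_2/2$. From any configuration, the process is then in $\mathcal J$ at time $N^4$ with probability at least $\frac12\exp(-c_2N^{1-\sigma}/2)$. In the steady state, passing from $\mathcal J^c$ at time $0$ to $\mathcal J$ at time $N^4$ is as likely as the opposite passage. Hence
\[
\pi_N(\mathcal J^c)\le2N^4\exp(-c_2N^{1-\sigma}/2).
\]
Proposition~\ref{prop:stable} with $y=h_1L$ and stationarity now give
\[
\pi_N(M<N-9h_1L)\le\exp(-cN^{1-\sigma}).
\]
We take for $C_0$ the larger of $9h_1$ and the lower bound required for $\rho/(1-\rho)$.

With probability tending to one, the stationary process makes $L(t+O(N))$ hops by time $t=2t_*$. The number of hops has mean $(N+L)\phi_Nt$, and it is dominated by a Poisson variable of mean $\mu_0Lt$. Since $N=o(t)$, uniform integrability gives $\phi_N\to1-\rho$.
\end{proof}

\section{Absence of macroscopic jams}\label{sec:fluid}

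In this section \eqref{eq:power} is not assumed. We call \emph{summable} the case $\sum_k(\mu_k-\mu_\infty)<\infty$.

\subsection{A lower bound on the passage times}

The next lemma expresses that a hole has a chance of being left behind by its predecessor. In the summable case it is akin to the instability of a critically loaded queue~\cite{Loynes}.

\begin{lem}\label{lem:chain}
Let $H>0$. Let $\eta\in(0,1)$, or let $\eta=0$ in the summable case. There are an integer $\ell$ and $c>0$ such that the following holds for $N>\ell$, any initial configuration, any active cell $v_0$ and any $y>0$. With probability at least $1-e^{-cy}$, there is an infinite increasing chain of cells starting from $v_0$, with steps at most $(\ell,1)$, each cell $v$ of which satisfies
\[
T(v)-T(v_0)\ge(1-\eta+1/\ell)\Delta j+H\Delta i-y .
\]
\end{lem}

\begin{proof}
Using independent noises, define a Markov chain by
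\[
Y_0=s_0(0),\qquad Y_d=Y_{d-1}+w^-_d\bigl((Y_{d-1}-2)^+\bigr)+\eta .
\]
We first show that $\E\sup_dY_d=\infty$. If $\eta>0$, then above some level the chain dominates a random walk with positive drift. Since $Y_0$ is unbounded, $Y_d\to\infty$ with positive probability.

If $\eta=0$, put $c_0=\E[w^+(\infty)^2;\,w^+(\infty)<0]>0$. Since $\varepsilon$ is integrable, there is a function $f$ on $[2,\infty)$ with $f''(z)=2\varepsilon(z-2)/c_0$ and $f'(\infty)=1$. Choose $z_*\ge3$ with $f'(z_*-1)>0$. For $z\ge z_*$ and $X=w^-(z-2)\ge-1$, the monotonicity of $f''\ge0$ gives
\[
\E f(z+X)-f(z)\ge-f'(z)\varepsilon(z-2)+\tfrac12f''(z)\E[X^2;X<0]\ge0 .
\]
Condition on $Y_0>z_*$, and stop the chain when it first goes below $z_*$. Then $f(Y_d)$ is a submartingale. If $\E\sup_dY_d$ were finite, it would converge almost surely and in $L^1$. Increments below $-1/2$ occur infinitely often in the unstopped chain, so the chain would stop almost surely. The limit would then be smaller than $f(z_*)<f(Y_0)$, a contradiction.

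Choose $\ell$ such that $\Gamma=\max_{d\le\ell}Y_d-1$ has mean larger than $H$, and put $\nu=1-\eta+1/\ell$. From a cell $v=(j,i)$, the chain of cells proceeds as follows. If $T(j+d,i)\ge T(v)+\nu d$ for some $1\le d\le\ell$, it moves to the first such cell.

Otherwise build $Y_0,\dots,Y_\ell$ from the noises of the cells $(j+d,i+1)$, $0\le d\le\ell$. Then
\[
T(j+d,i+1)\ge T(v)+(1-\eta)d+Y_d\qquad(0\le d\le\ell).
\]
This is clear for $d=0$. If it holds for $d-1$, the bound $T(j+d,i)\le T(v)+(1-\eta)d+1$ gives $I(j+d,i+1)\ge Y_{d-1}-2$, and \eqref{eq:low} applies. Move to the cell $(j+d,i+1)$ which maximizes $Y_d$. This increases $T-\nu j$ by at least $\Gamma$.

The decision to change rows at $v$, and all earlier moves, depend only on the noises of cells at most $(j+\ell,i)$. As $N>\ell$, none of these is a periodic copy of a cell $(j+d,i+1)$ with $0\le d\le\ell$. The successive variables $\Gamma$ can therefore be taken independent and identically distributed. The random walk with steps $\Gamma-H$ has positive drift, and its steps are bounded below. It goes below $-y$ with probability at most $e^{-cy}$.
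\end{proof}

\begin{lem}\label{lem:slow}
Under either assumption of Theorem~\ref{th:fluid}, there is $\nu>1$ with the following property. For each $K\ge1$ and any initial configuration, with probability at least $1-e^{-cN}$, no hole makes more than $KN/\nu+4N$ jumps by time $t=KN$.
\end{lem}

\begin{proof}
It suffices to find one hole with at most $t/\nu+3N$ jumps. In the low density case, choose $\nu>1$ with $\mu_0\rho/(1-\rho)<1/\nu$. The total number of hops is dominated by a Poisson variable of mean $\mu_0Nt$. So it is at most $Lt/\nu$ with the required probability.

In the summable case, set $n_0=0$. Apply Lemma~\ref{lem:chain} with $v_0=(1,0)$, $\eta=0$, $y=N$ and a constant $H\ge2N/L$. With $\nu=1+1/\ell$, the cells of the chain satisfy
\[
T(j,i)\ge\nu(j-1+iN/L)-N .
\]
Take the first cell at which the right side exceeds $t$. Then $n_i(t)<j\le t/\nu+N-iN/L+O(1)$, while $n_i\ge-iN/L-N$.
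\end{proof}

\subsection{The steady state}

\begin{proof}[Proof of Theorem~\ref{th:fluid}]
Lemma~\ref{lem:slow} and Poisson domination give $\limsup\phi_N\le(1-\rho)(1/\nu+4/K)$. Letting $K\to\infty$ proves the assertion on the flux.

Now fix an integer $K$ with $K/\nu+4<K-2$. Let $t=KN$ and $\lambda<1$. We bound $\P(M(t)\ge\lambda N)$ uniformly in the initial configuration.

Let $k=\lceil\zeta N\rceil$, where $\zeta>0$ is a small constant. For $0\le i<L$, consider the rectangles
\[
(n_i,n_i+KN]\times[i-k-1,i].
\]
The number of up-right paths in them grows at an exponential rate in $N$ which tends to $0$ with $\zeta$. By the Chernoff bound, we can fix $\zeta$ so that, outside an event of probability $e^{-cN}$, each such path satisfies
\begin{equation}\label{eq:paths}
\sum_{u\in\text{path}}s_u(\infty)\le(\text{number of columns met})+\lambda N/4 .
\end{equation}
At a further exponentially small cost, we assume the conclusion of Lemma~\ref{lem:slow}. We also assume that of Lemma~\ref{lem:chain} from every active cell of these rectangles, with
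\[
\eta=\frac\lambda{4(K+1)},\qquad H=\frac{K+1}\zeta,\qquad y=\frac{\lambda N}4 .
\]

Suppose that $n_{i-1}(t)-n_i(t)\ge\lambda N$ for some $0\le i<L$. Put $v=(n_i(t)+1,i)$ and $z=(n_{i-1}(t),i-1)$. Since $T(v)>t\ge T(z)$,
\begin{equation}\label{eq:gap}
x(v)-x(z)>\lambda N-1 .
\end{equation}
Trace a path backwards from $v$, always moving to a neighbour which attains the maximum in~\eqref{eq:rec}. Its active cells lie in columns larger than $n_i$. If it left the active cells without visiting an active cell of row $i-k-1$, then \eqref{eq:paths} would give
\[
t<T(v)\le n_i(t)-n_i+1+N/4<KN,
\]
which is false. So it visits such a cell $u\le z$, and $x(u)\ge x(v)-1-\lambda N/4$ for the first one.

Follow the chain of Lemma~\ref{lem:chain} from $u$ to its last cell $u'\le z$. As $T(u')\le KN$, the chain has climbed at most $(KN+y)/H<k$ rows. Thus $u'$ is strictly below the row of $z$, and it must be within $\ell$ columns of $z$. The columns of $u$ and $z$ differ by at most $(K+1)N$. Since $T(z)\ge T(u')$, we get
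\[
x(z)\ge x(u)-\eta(K+1)N-\ell-y\ge x(v)-\tfrac34\lambda N-\ell-1 .
\]
This contradicts~\eqref{eq:gap} for large $N$. Starting the process from $\pi_N$ completes the proof.
\end{proof}

\section{Conclusion and Perspectives}

In this family of models, the existence of a macroscopic jam depends on how long a standing car keeps getting slower. With finitely many speeds, the large jams observed in~\cite{FLS} do not hold a positive fraction of the cars in the thermodynamic limit. With a power law of exponent $\sigma<1$ and at high enough density, one jam does, and the congested branch of the FD is the line fixed by the outflow $\bar\mu$ of a jam.

Several questions remain. We have not shown that a single critical density separates the two regimes. The case $\sigma=1$, where the zero range heuristic predicts a dependence on $b$, is open. Theorem~\ref{th:fluid} excludes jams of order $N$ but does not give the order of the largest one. Finally, the argument uses the finiteness of $k_0$ through~\eqref{eq:asym}, and it would be interesting to remove this assumption.

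\appendix
\section{Complement to Section~\ref{sec:platoon}: proof of Proposition~\ref{prop:platoon}}\label{sec:app}

Choose an integer $R$ such that $m=(1+\kappa)^R\ge8/\sigma$. Call a cell $v$ \emph{$(\ell,h)$-good} if, for both $g=\ell^{\bar a}$ and $g=\infty$, every solution on every domain of size at most $\ell$ with apex $v$ has a $g$-exit satisfying~\eqref{eq:platoon} with $y=2\ell^a$. This depends only on the noise in the square of size $\lfloor\ell\rfloor$ with apex $v$. Let $p(\ell,h)$ be the probability that a cell is bad, that is, not good.

The \emph{backward path} from a cell moves left when $I>0$ and down when $I=0$.

\paragraph{Initial scales.}
Outside an event of probability $C\ell^3\exp(-c\ell^{2a-1})$, we have $s_u(\infty)\le\ell^a$ throughout the square, and all row sums of $w^+_u(g)+\theta(g)$ are at most $\ell^a$, for both values of $g$. Follow the backward path from $v$ to the first $g$-exit $u$. By~\eqref{eq:up} and~\eqref{eq:push},
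\[
x(v)-x(u)\le2\ell^a\Delta i-\theta(g)\Delta j+\ell^a .
\]
So for any large $\ell_*$, with $h_0=2\ell_*^m$,
\begin{equation}\label{eq:base}
p(\ell,h_0)\le\ell^{-5m}\qquad(\ell_*\le\ell\le\ell_*^m).
\end{equation}

\paragraph{Induction step.}
Let $\ell$ be large and $h\ge1$, and suppose that $p=p(\ell,h)\le\ell^{-5m}$. We prove the statement of Proposition~\ref{prop:platoon} at scale $\ell^m$, with $h$ replaced by
\[
h'=h(1+\ell^{-\kappa/10})^R
\]
and with constants $c,C$ independent of $\ell$ and $h$. Fix a square of size at most $\ell^m$, and values of $g$ and $y$ admissible at that scale. Put $\ell_k=\ell^{(1+\kappa)^k}$ for $0\le k\le R$.

Define a first cost by
\[
D_0(u,v)=\sum s_z(\infty),
\]
the sum being over the $(\ell,h)$-bad cells $z\neq u$ of the square with $u\le z\le v$. Every solution in the square then satisfies $\mathcal H(\ell,\tilde g,h,2\ell^a,D_0)$ for $\tilde g\in\{\ell^{\bar a},\infty\}$. To see this, follow the backward path from the apex of a subdomain until it meets a good cell or a $\tilde g$-exit. By~\eqref{eq:up}, \eqref{eq:push} and $\theta\le1$, a step from a bad cell $z$ decreases $x-hi+\theta(\tilde g)j$ by at most $s_z(\infty)$. At a good cell, apply the definition to the part of the subdomain which is at most this cell.

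We now apply Lemma~\ref{lem:step} at the scales $\ell_0,\dots,\ell_{R-1}$. At scale $\ell_k$ we take $g'=\ell_{k+1}^{\bar a}$ and $g'=\infty$, except at the last scale, where $g'$ is the given $g$. This requires at most $3R$ families of inequalities \eqref{eq:rowup} and~\eqref{eq:rowlow}.

For each family, at scale $\ell_k$, let $S_J$ denote the left side for a row segment $J$ of the square with $|J|\le\ell_{k+1}$. Define
\[
D'(u,v)=\max\sum_J\bigl(S_J-2\ell_k^a\bigr).
\]
The maximum is over all collections, possibly empty, of such segments whose sets of columns are pairwise disjoint and contained in $(j_u,j_v]$, where $j_u,j_v$ are the columns of $u,v$. This is a cost. Let $D$ be the sum of $D_0$ and all the $D'$. The hypotheses \eqref{eq:rowup} and~\eqref{eq:rowlow} then hold by construction, and we obtain
\[
\mathcal H(\ell^m,g,h',\ell^{ma},2^RD).
\]
Since $\ell^{ma}\le y/2$, it remains to bound the totals $\bar D_0$ and $\bar D'$ of these costs over the whole square. We must show that each exceeds a fixed fraction of $y$ with probability at most $2\exp(-cy^2/\ell^m)$.

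For $\bar D_0$, split the square into residue classes modulo $\lceil\ell\rceil$ in both coordinates. The terms in one class are independent. By the Cauchy--Schwarz inequality,
\[
\E\exp\bigl(\tfrac14\mu_\infty s_z(\infty)\mathbf 1_{\{z\text{ bad}\}}\bigr)\le1+\sqrt{2p}.
\]
H\"older's inequality over the classes gives
\[
\E\exp\Bigl(\frac{\mu_\infty\bar D_0}{4\lceil\ell\rceil^2}\Bigr)\le(1+\sqrt{2p})^{\ell^{2m}}\le2 .
\]
The resulting bound $2\exp(-cy/\ell^2)$ suffices, because $y\le\ell^{m(1-\sigma/4)}\le\ell^{m-2}$.

For $\bar D'$, let $t>0$ be small and put $t_k=\ell_{k+1}^{-1/2}$, so that $t_k\ell_k^a=\ell_k^{\kappa/2}$. By~\eqref{eq:mgf},
\[
\E\bigl[e^{t(S_J-2\ell_k^a)};\,S_J>2\ell_k^a\bigr]\le\E e^{(t+t_k)(S_J-2\ell_k^a)}\le e^{Ct^2|J|}\,e^{-\ell^{\kappa/2}} .
\]
Segments in disjoint columns are independent, and their total length is at most $\ell^m$. There are at most $\ell^{3m}$ segments. A maximizing collection can be taken to have only positive terms, so summing over collections gives
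\[
\E e^{t\bar D'}\le e^{Ct^2\ell^m}\bigl(1+e^{-\ell^{\kappa/2}}\bigr)^{\ell^{3m}}\le2e^{Ct^2\ell^m}.
\]
Taking for $t$ a small multiple of $y/\ell^m$ completes the induction step.

\paragraph{Conclusion.}
With $y=2\ell^{ma}$, the statement just proved gives
\[
p(\ell^m,h')\le2C\exp\bigl(-c\ell^{m(2a-1)}\bigr)\le(\ell^m)^{-5m}
\]
for $\ell\ge\ell_*$, if $\ell_*$ is large enough. The step can thus be iterated, starting from~\eqref{eq:base}. Every scale larger than $\ell_*^m$ has the form $\ell^{m^q}$ with $q\ge1$ and $\ell\in[\ell_*,\ell_*^m]$. The proposition therefore holds with
\[
h=h_0\prod_{q\ge0}\bigl(1+\ell_*^{-m^q\kappa/10}\bigr)^R<\infty .
\]
\qed

\end{document}
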